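# Best-Model Error Bounds Without Excitation: Sampled-Data Identifiers in Minimum-Phase Multivariable Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of minimum-phase multivariable systems stabilisable by high-gain feedback, Bin and Marconi bounded the asymptotic regulation error by the prediction error of an identifier, which has to satisfy a robust stability requirement. We remove that requirement. We assume in addition that the high-frequency matrix is Lipschitz along the steady state, which is true for bounded steady states. One sampled-data regulator, with fixed gains and growing memory, then bounds the asymptotic error globally by a multiple of the prediction error of the *best* model of given order and Lipschitz constant. No excitation and no parametrisation are needed. For Lipschitz model sets with $n_\theta$ bounded parameters, $O(n_\theta\log^2(1/\delta))$ bits of writable memory give the best-model bound up to an additive $\delta$. We construct model sets for which this order of memory is necessary in this architecture, and for which no finite-dimensional locally Lipschitz regulator with bounded states attains $\delta=0$.

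## I. Introduction

Let a plant and an exosystem be given by
$$\dot x=f(w,x,u),\qquad y=h(w,x),\qquad e=h_e(w,x),\qquad \dot w=s(w), \tag{1}$$
with input $u$, measurement $y$ and regulation error $e$. Regulation is *asymptotic* if $e(t)\to0$ and *approximate* if $\limsup|e(t)|$ is small. The input that keeps $e$ at zero, called the *friend*, is unknown and has to be reproduced by an internal model.

Bin and Marconi [1] treat the internal model as a predictor of the $d$-th derivative of the friend from the lower ones, and tune its parameter $\theta$ with an identifier. Their main theorem states that
$$\limsup_{t\to\infty}|e(t)|\le \frac{c}{g^d}\limsup_{t\to\infty}|\varepsilon^\star(t,\theta^\star(t))|, \tag{2}$$
where $g$ is a gain, $\varepsilon^\star$ is the prediction error along the ideal steady state, and $\theta^\star$ is the ideal output of the identifier. Three aspects of this result motivate the present work.

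*The identifier requirement.* The identifier must be input-to-state stable with a linear gain, and the control gains depend on that gain. For least squares, this calls either for regularisation, which biases the model, or for persistent excitation. The later designs [2]–[4] keep requirements of the same kind. Other approaches use linear parametrisations [5], monotone parametrisations with excitation [6], or multi-tone friends in which every tone is present [7].

*Identified versus best model.* The right-hand side of (2) refers to the model that the identifier selects, and it can be positive when the model set contains an exact model. Nearly optimal worst-case tracking is known for scalar discrete-time plants with Lipschitz uncertainty or unknown disturbance bounds [8], [9]. In (1) the friend is seen only through an uncertain continuous-time loop, and unmeasured transients can corrupt the data for an arbitrarily long time.

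*Gain versus memory.* Small errors can also be obtained by letting the feedback gain grow [10], [11], at the price of amplifying noise. We keep the gains and the sampling period fixed. Finite-dimensional smooth regulators cannot in general regulate exactly under unstructured perturbations [12]. That result does not say whether they can match the best element of a finite-dimensional model set, or how much memory this takes.

This paper considers the systems of [1] under one further regularity assumption, A4 below. Theorem 1 replaces the right-hand side of (2) by a quantity that depends only on the friend, the order $d$ and a Lipschitz constant $L$. Up to a factor of at most 8, this quantity is no larger than the prediction error of any $L$-Lipschitz model. For $L$ large enough, the same holds for any given identifier admitted in [1] that processes the friend. The regulator is sampled-data and its memory grows. For finitely parametrised model sets, Theorems 2 and 3 determine the worst-case order of memory needed for a given accuracy, and show that finite-dimensional Lipschitz regulators do not suffice.

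Several tools are borrowed. We use prediction by analogues [13], [14], search along a predetermined list [15], [16], and the rejection of candidates that contradict the data [17]. The choice among accuracy levels follows Lepski's rule [18], and the lower bounds use locking sequences [19]. The new step is to make the choice among levels work in closed loop with an unknown high-frequency matrix. This is done by validating each level in two directions and switching one sampling period early.

We write $|f|_J:=\sup_{t\in J}|f(t)|$, and $[f]:=\limsup|f|$ for both signals and sequences.

## II. Main Result

### A. The class of systems

As in [1], let $x=\operatorname{col}(x_0,\chi,\zeta)$ and
$$\begin{aligned}\dot x_0&=f_0(w,x)+b(w,x)u, & \dot\chi&=F\chi+H\zeta,\\ \dot\zeta&=q(w,x)+\Omega(w,x)u, & e&=C\chi,\qquad y=\operatorname{col}(\chi,\zeta).\end{aligned} \tag{3}$$
Here $e,\zeta\in\mathbb R^{n_e}$, $u\in\mathbb R^{n_u}$ and $n_u\ge n_e$. The triple $(F,H,C)$ describes $n_e$ chains of integrators. The $i$-th chain has length $n_i$, input $\zeta_i$ and output $e_i$. The functions in (3) are sufficiently smooth, and $w$ is defined for all $t\ge0$.

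**A1)** *There are $\beta_0\in\mathcal{KL}$ and $\alpha_0>0$ with the following property. For each solution of (3) there is a solution $x^\star=(x_0^\star,0,0)$ on $[0,\infty)$, with the same $w$ and some input $u^\star$, such that*
$$|x_0(t)-x_0^\star(t)|\le\beta_0(|x_0(t_0)-x_0^\star(t_0)|,t-t_0)+\alpha_0|y|_{[t_0,t]},\qquad t\ge t_0\ge0.$$

**A2)** *For some matrix $\mathcal L$, the square matrix $M:=\Omega\mathcal L$ satisfies $|M|\le\bar M$ and $M+M^\top\ge I$ everywhere, and $v:=-M^{-1}q$ is Lipschitz.*

These are the standing assumptions of [1]. The input-to-state estimates there are written for $t_0=0$. We read them from every initial time, as the small-gain argument of [1] requires. Define the friend and its derivatives by
$$v^\star(t):=v(w(t),x^\star(t)),\qquad \eta^\star:=\operatorname{col}(v^\star,\dots,v^{\star(d-1)}),\qquad \dot\eta_d^\star=v^{\star(d)}.$$

**A3)** *The friend is $C^d$ and $|\eta^\star(t)|\le\bar v$ for all $t$.*

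**A4)** *The matrix $M_\star(t):=M(w(t),x^\star(t))$ is $L_\Omega$-Lipschitz in $t$, and $|M(w(t),x)-M_\star(t)|\le L_\Omega|x-x^\star(t)|$ for all $t$ and $x$.*

Assumption A4 is not made in [1]. It holds if $\Omega$ is constant. Since $M$ is smooth and bounded, it also holds if $(w,x^\star,u^\star)$ stays in a given compact set. The designer knows $\mathcal L$ and the constants in A1–A4, but not $\beta_0$ or the functions in (3).

### B. The regulator structure

Fix Hurwitz polynomials $\lambda^{n_i}+a^i_{n_i}\lambda^{n_i-1}+\dots+a^i_1$. For $\kappa,\ell>0$, let $K$ be block diagonal with blocks $-(a^i_1\kappa^{n_i},\dots,a^i_{n_i}\kappa)$. Put
$$\sigma:=\zeta-K\chi,\qquad K_\eta:=\ell KC^\top=-\ell\operatorname{diag}(a_1^i\kappa^{n_i}).$$
We allow a bounded, piecewise continuous noise $\xi$ in the measurement of $\sigma$. The control law is
$$u=\mathcal L\bar u,\qquad \bar u=p-\ell(\sigma+\xi). \tag{4}$$
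This is the stabiliser of [1], without its optional feedforward term, and with a signal $p$ in place of the internal model output $K_\eta\eta_1$.

Let $g\ge1$, $T:=1/g$ and $I_n:=[nT,(n+1)T)$. The restriction of $p$ to $I_n$ is fixed at time $nT$. From each interval the identifier receives only the average of $\bar u$ and the peak
$$z_n:=\ell\,|\sigma+\xi|_{I_n}.$$

### C. Prediction models and the intrinsic prediction error

A friend is predictable if similar pasts lead to similar values of $\dot\eta_d^\star$. For $L\ge0$, define the *intrinsic prediction error* $\mathcal E_L$ as the infimum of the numbers $E\ge0$ for which there is $\tau\ge0$ such that
$$|\dot\eta_d^\star(t)-\dot\eta_d^\star(t')|\le L\sup_{0\le s\le\tau}|\eta^\star(t-s)-\eta^\star(t'-s)|+E\qquad\text{for all }t,t'\ge\tau. \tag{5}$$

To compare $\mathcal E_L$ with (2), write $\omega^\star:=(\dot\eta_d^\star,\eta^\star)$. The hypotheses of [1] on a model $\psi(\eta,\theta)$ and an identifier $(\varphi,\gamma)$ include the following.

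**(R)** *The map $\varphi$ is locally Lipschitz, $\gamma$ is Lipschitz, and $\psi,\gamma$ have locally Lipschitz derivatives. There are compact sets $H^\star,S^\star$, a function $\beta_\varsigma\in\mathcal{KL}$ and $\alpha_\varsigma>0$ with the following property. Each friend of the class has $\omega^\star(t)\in H^\star$ and admits a signal $\varsigma^\star(t)\in S^\star$ such that the solutions of $\dot\varsigma=\varphi(\varsigma,\omega^\star+\delta)$ satisfy*
$$|\varsigma(t)-\varsigma^\star(t)|\le\beta_\varsigma(|\varsigma(t_0)-\varsigma^\star(t_0)|,t-t_0)+\alpha_\varsigma|\delta|_{[t_0,t]}.$$

Taking $\delta=0$ shows that $\varsigma^\star$ is itself a solution. The prediction error in (2) is $\varepsilon^\star=\dot\eta_d^\star-\psi(\eta^\star,\theta^\star)$, with $\theta^\star=\gamma(\varsigma^\star)$.

**Proposition 1.**

*(a) For every $L$-Lipschitz map $\psi$, one has $\mathcal E_L\le2[\dot\eta_d^\star-\psi(\eta^\star)]$.*

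*(b) If (R) holds, there is $L_0$, depending only on the data in (R), such that $\mathcal E_L\le8[\varepsilon^\star]$ for all $L\ge L_0$.*

*Proof.* Part (a) is the triangle inequality.

For (b), let $\pi:=\psi(\eta^\star,\gamma(\varsigma^\star))$. By the chain rule, $\dot\pi$ is a locally Lipschitz function of $(\omega^\star,\varsigma^\star)$. Let $L_1$ be its Lipschitz constant on $H^\star\times S^\star$. Choose $h\in(0,1]$ with $hL_1(1+\alpha_\varsigma)\le1/2$, and fix $\epsilon>[\varepsilon^\star]$ and $\tau_0>0$.

For large $t,t'$, write $\Delta f(s):=f(t+s)-f(t'+s)$. Comparing $\Delta\pi(s)$ with its average over $[s-h,s]$, and using $\dot\eta_d^\star=\pi+\varepsilon^\star$, gives
$$|\Delta\dot\eta_d^\star(s)|\le4\epsilon+\tfrac2h|\Delta\eta^\star|_{[s-h,s]}+h|\Delta\dot\pi|_{[s-h,s]}.$$
A time shift of $\varsigma^\star$ solves the perturbed equation in (R). Hence
$$|\Delta\varsigma^\star(s)|\le\beta+\alpha_\varsigma|\Delta\omega^\star|_{[s-\tau_0,s]},\qquad \beta:=\beta_\varsigma(\operatorname{diam}S^\star,\tau_0).$$
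With $J=[s-\tau_0-1,s]$, it follows that
$$|\Delta\dot\eta_d^\star(s)|\le4\epsilon+\beta+(\tfrac2h+1)|\Delta\eta^\star|_J+\tfrac12|\Delta\dot\eta_d^\star|_J .$$
Iterating $\nu$ times from $s=0$ gives (5), for $\tau$ large, with $L=L_0:=4/h+2$ and $E=8\epsilon+2\beta+2^{-\nu}\operatorname{diam}H^\star$. Let $\nu,\tau_0\to\infty$ and $\epsilon\downarrow[\varepsilon^\star]$. ∎

The regulator stores its prediction models as tables. A *table of depth $N$* is a finite nonempty list of pairs. Each pair consists of a *key* in $(\mathbb Q^{n_e})^N$ and a polynomial $[0,1]\to\mathbb R^{n_e}$ with rational coefficients, bounded by $\bar v+1$. The distance between two keys is the largest Euclidean distance between corresponding entries.

Let $m_i$ be the stored average of $\bar u$ over $I_i$, with $m_i=0$ for $i<0$. At time $nT$, a table finds the first of its keys closest to $(m_{n-1},\dots,m_{n-N})$. Its *forecast* is the associated polynomial, rescaled in time to $I_{n+1}$. Forecasts are thus available one period before they apply. There are countably many tables.

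### D. The design of the identifier

The identifier has levels $k=0,1,\dots$ up to $\bar k\in\mathbb N\cup\{\infty\}$, with tolerances $\delta_k:=2^{-k}$ and $\delta_\infty:=0$. Level $k$ becomes active at time $kT$. It has a counter pointing into a sequence of tables, called its *list*, in which every entry recurs infinitely often. The list is *universal* if it contains all tables.

The successive forecasts of level $k$ form a signal $\phi^k$, set to zero where no forecast was issued. To obtain $m_n$, the measured average is projected on the ball of radius $\bar v$ and rounded to a rational grid, with rounding error at most $\delta_{\min\{n,\bar k\}}$.

The plant attenuates fast oscillations, so signals are compared in the seminorm
$$\|f\|_n:=\ell\,\sup\Big\{\Big|\int_Jf\Big|\;:\;J\subset I_n\text{ an interval of length at most }1/\ell\Big\}\le|f|_{I_n}.$$
Let $c_1\ge1$ be the constant of Lemma 1 in Appendix A. Level $k$ *passes test $n$* if
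$$z_n\le c_1\max\{\|p-\phi^k\|_{n-1},\|p-\phi^k\|_n\}+\delta_k, \tag{6a}$$
$$\|p-\phi^k\|_n\le c_1z_n+\delta_k. \tag{6b}$$
The test says that the observed peak is neither too large nor too small for $\phi^k$ to be the friend.

At time $nT$ the identifier performs three steps.

1. *Validation*, if $n\ge2$. Each active level that fails test $n-1$ advances its counter, unless it did so at one of the two preceding sampling instants.
2. *Forecast.* Each active level issues $\phi^k$ on $I_{n+1}$ from its current table.
3. *Selection.* On $I_n$ it sets $p=\phi^{k_n}$, where $k_n:=\min\{j_n,j_{n+1}\}$ and
$$j_n:=\min\Big(\{k<\bar k:\|\phi^{k+1}-\phi^k\|_n>2c_1\delta_k\}\cup\{n,\bar k\}\Big). \tag{7}$$

The exception in step 1 ensures that a table is discarded only on the basis of its own forecasts. By construction, $|p|\le\bar v+1$.

### E. The regulation result

Let $c_d$ be a constant such that every $f\in C^d[-d,2]$ satisfies
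$$\max_{r<d}|f^{(r)}|_{[-d,2]}\le c_d\Big(\max_{1\le i\le d}\Big|\int_{-i}^{1-i}f\Big|+|f^{(d)}|_{[-d,2]}\Big). \tag{8}$$
It exists by Taylor's formula, since a polynomial of degree less than $d$ with zero mean on $d$ consecutive intervals vanishes. Put $g^\star(L):=\max\{1,2\sqrt d\,c_dL\}$.

**Theorem 1.** *Suppose that A1–A4 hold, and consider the regulator (4), (6), (7) with $\bar k=\infty$ and universal lists. There exist $c>0$ and $\ell^\star(g,\kappa)>0$ such that the following holds for all $L\ge0$, $g\ge g^\star(L)$, $\kappa>0$ and $\ell\ge\ell^\star(g,\kappa)$. Every closed-loop solution is defined for all $t\ge0$, the signals $x-x^\star$ and $u$ are bounded, and*
$$\limsup_{t\to\infty}|K_\eta e(t)|\le\frac{c}{g^d}\,\mathcal E_L+c\,\ell\limsup_{t\to\infty}|\xi(t)|. \tag{9}$$
*The constant $c$ depends only on $d$, $\bar M$, $\bar v$ and the coefficients $a^i_j$.*

The proof is in Appendix A. Without noise, Proposition 1(a) gives
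$$\limsup_{t\to\infty}|K_\eta e(t)|\le\frac{2c}{g^d}\ \inf_{\operatorname{Lip}\psi\le L}\ \limsup_{t\to\infty}\big|\dot\eta_d^\star(t)-\psi(\eta^\star(t))\big|. \tag{10}$$
In particular, regulation is globally asymptotic whenever the friend satisfies, up to a vanishing term, an unknown differential equation of order $d$ with an $L$-Lipschitz right-hand side. The regulator needs neither the value of the infimum in (10) nor a bound on the initial state.

Proposition 1(b) similarly gives $[K_\eta e]\le8c\,g^{-d}[\varepsilon^\star]$, simultaneously for all identifiers satisfying (R) with $L_0\le L$. The factor $K_\eta$ reflects a choice of units, because the steady-state signal of [1] is $K_\eta^{-1}v^\star$. When $K_\eta$ is a multiple of the identity, as for one chain or identical chains, the homogeneity of (5) turns (9) into (2) itself. Otherwise the comparison applies to identifiers written in the units of the friend.

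These conclusions have a cost. The memory is finite at each time but grows without bound, and the search through the lists is exhaustive. We claim no bound on the convergence time or on the computation per sample.

## III. Finite-Memory Identifiers

Consider now a model set $\{\psi(\cdot,\theta):\theta\in[0,1]^{n_\theta}\}$ such that
$$|\psi(\eta,\theta)-\psi(\eta',\theta')|\le L|\eta-\eta'|+L_\theta\max_i|\theta_i-\theta_i'|. \tag{11}$$
The dependence on $\theta$ is otherwise arbitrary. The prediction error of its best model is
$$\varepsilon^\circ:=\inf_\theta\,\limsup_{t\to\infty}|\dot\eta_d^\star(t)-\psi(\eta^\star(t),\theta)|.$$

An *identifier with $B$ bits* is an automaton with at most $2^B$ states and a fixed initial state. At each sampling instant, its new state is a function of the old state and of the measurements over the last interval. The new state determines $p$ on the next interval, with $|p|\le\bar v+1$. Read-only data, such as tables, belong to the transition rule and are not counted.

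**Theorem 2.** *Suppose that A1–A4 and (11) hold, and let the gains be as in Theorem 1. For every finite $\bar k\ge1$ there is an identifier with at most $\frac32n_\theta\bar k^2+O(\bar k)$ bits for which every closed-loop solution is defined for all $t\ge0$, has $x-x^\star$ and $u$ bounded, and satisfies*
$$\limsup_{t\to\infty}|K_\eta e(t)|\le c\Big(\frac{\varepsilon^\circ}{g^d}+2^{-\bar k}+\ell\limsup_{t\to\infty}|\xi(t)|\Big). \tag{12}$$
*Neither $c$ nor the gains depend on $\bar k$, $n_\theta$ or $L_\theta$. The constant in $O(\bar k)$ may depend on all the data except $\bar k$.*

*Proof.* We use the lemmas of Appendix A. Let $\epsilon_k:=g^d\delta_k/(32c_1c_d)$. Let $\mathcal S_{k,\theta}$ be the set of $C^d$ functions $f$ on $[-dT,2T]$ with
$$|f|\le\bar v,\qquad |f^{(d)}-\psi((f,\dots,f^{(d-1)}),\theta)|\le\epsilon_k.$$
The difference of two members satisfies (19) with $\tau=0$ and $E=2\epsilon_k$. By (20), the set $\mathcal S_{k,\theta}$ satisfies (18) with $N=d$ and $E'=4c_dT^d\epsilon_k=\delta_k/(8c_1)$. Lemma 3 provides a corresponding table of depth $d$ and accuracy $\delta_k/(4c_1)$.

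Let list $k$ cycle through these tables as $\theta$ ranges over a grid. Choose the grid so that every model is uniformly within $\epsilon_k/2$ of a grid model. By (11), $2^{n_\theta(k+O(1))}$ points suffice.

If $\varepsilon^\circ<\epsilon_k/2$, the shifts $v^\star(nT+\cdot)$ eventually belong to $\mathcal S_{k,\theta}$ for one grid point $\theta$. Hence Lemma 2 applies with $E=64c_1c_dT^d\varepsilon^\circ$, and gives (12).

After the update at time $nT$, it suffices to store the last three values of each counter, the last $d+2$ rounded averages, and $\min\{n,\bar k+2\}$. These determine all forecasts on $I_{n-1}$, $I_n$ and $I_{n+1}$, hence $p$ on $I_{n-1}$ and $I_n$. Together with the new measurements, they determine the next update. They occupy $3\sum_{k\le\bar k}n_\theta(k+O(1))+O(\bar k)$ bits. ∎

One parameter vector of accuracy $2^{-\bar k}$ takes only about $n_\theta\bar k$ bits. The next result shows that the additional factor $\bar k$ cannot be avoided in general. It concerns the noise-free plants
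$$\dot w=1,\qquad\dot\chi=\zeta,\qquad\dot\zeta=u-v(w),\qquad e=\chi\in\mathbb R^3, \tag{13}$$
with zero initial state, where $v$ is any smooth function with $|(v,v',v'')|\le\bar v$. They satisfy A1–A4 with $d=2$, $\mathcal L=I$ and common constants.

**Theorem 3.** *There are constants $L,L_\theta,\bar v$ and, for each $n_\theta\ge1$, a $C^2$ map $\psi$ satisfying (11), such that the following holds for every $\bar c>0$.*

*(a) No regulator $\dot x_c=f_c(x_c,y)$, $u=k_c(x_c,y)$ of finite dimension, with locally Lipschitz $f_c,k_c$ and a fixed initial state, keeps $(y,x_c)$ bounded and achieves $[e]\le\bar c\,\varepsilon^\circ$ for each plant (13).*

*(b) Fix $\kappa,\ell>0$ and an integer $g\ge1$ in the regulator structure of Section II-B. There is $c'>0$, independent of $n_\theta$, such that for all large $\bar k$ any identifier achieving $[e]\le\bar c(\varepsilon^\circ+2^{-\bar k})$ for each plant (13) has at least $c'n_\theta\bar k^2$ bits.*

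The proof is in Appendix B. By (a), the best-model bound cannot in general be reached by a better choice of locally Lipschitz identifier in the regulator of [1], even with one parameter.

## IV. Example: A Harmonic of Unknown Amplitude and Frequency

The aircraft example of [1] uses $d=2$ and $\psi(\eta,\theta)=\theta^\top\eta$ to model one harmonic. Consider this model set with the friends
$$v^\star(t)=A\sin(\omega t+\alpha),\qquad A\in[0,1],\quad\omega\in[1,2],\quad\alpha\in\mathbb R.$$
Each has the exact model $\theta=(-\omega^2,0)$. Nevertheless, no identifier satisfying (R) makes $\varepsilon^\star$ tend to zero on this whole class.

To see this, let $\theta^0(t)$ be the ideal parameter associated with $A=0$. Regarding a harmonic as a perturbation of the zero signal, (R) gives $[\theta^\star-\theta^0]=O(A)$. If $\varepsilon^\star\to0$ for every friend, then
$$[\dot\eta_2^\star-(\theta^0)^\top\eta^\star]=O(A^2).$$
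The left-hand side is proportional to $A$, so it is zero. Taking $\alpha=0$ and $\alpha=\pi/2$ gives $\theta^0(t)\to(-\omega^2,0)$ for every $\omega\in[1,2]$, which is impossible.

Thus, with this model set, (2) cannot certify asymptotic regulation on the class. In contrast, $\mathcal E_4=0$ by Proposition 1(a). For any plant satisfying A1–A4 with such a friend, Theorem 1 gives $e(t)\to0$ in the absence of noise.

## V. Conclusions

Under A1–A4, a sampled-data regulator with fixed gains and growing memory bounds the asymptotic error by the intrinsic prediction error of the friend. It needs no identifier requirement and no excitation. For Lipschitz model sets with $n_\theta$ bounded parameters, an additive error $\delta$ costs an order of $n_\theta\log^2(1/\delta)$ bits in the worst case, in the architecture considered. We have not determined whether A4 can be dropped, or whether Theorem 3(a) extends to linearly parametrised model sets.

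## Appendix A. Proof of Theorem 1

Let $m_n^\star$ be the average of $v^\star$ over $I_n$. Put $Z:=[z_n]$ and $\Xi:=\ell[\xi]+\delta_{\bar k}$.

**Lemma 1.** *Under A1–A4 there is $c_1\ge1$, depending only on $\bar M$, $\bar v$ and the $a^i_j$, with the following property. Given $\mu\in(0,1)$, $g\ge1$ and $\kappa>0$, let $\ell$ be large enough, and let $p$ be piecewise continuous with $|p|\le\bar v+1$. Then every solution of (3), (4) is complete, $x-x^\star$ and $u$ are bounded, and*
$$Z\le c_1(1+\Xi),\qquad[K_\eta e]\le c_1(Z+\Xi). \tag{14}$$
*Moreover, there are $r_n\ge0$ with $[r_n]\le\mu Z+c_1\Xi$ such that, for $n\ge1$,*
$$|m_n-m_n^\star|\le r_n, \tag{15a}$$
$$\|p-v^\star\|_n\le c_1z_n+r_n, \tag{15b}$$
$$z_n\le c_1\max\{\|p-v^\star\|_{n-1},\|p-v^\star\|_n\}+r_n. \tag{15c}$$

*Proof.* Constants denoted by $c$ depend only on $\bar M$, $\bar v$ and the $a^i_j$. Constants denoted by $C_\kappa$ may also depend on $\kappa$ and on the other constants in A1–A4. Neither kind depends on $g$ or $\ell$. We take $\ell\ge\max\{1,4L_\Omega\}$.

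*Boundedness.* We have
$$\dot\chi=(F+HK)\chi+H\sigma,\qquad \dot\sigma=M(\bar u-v^\star)+\Delta_1,$$
where $\Delta_1:=M(v^\star-v(w,x))-K\dot\chi$ satisfies $|\Delta_1|\le C_\kappa|x-x^\star|$. Since $F+HK$ is Hurwitz, A1 gives
$$|x-x^\star|_{[0,t]}\le b_0+C_\kappa|\sigma|_{[0,t]},$$
with $b_0$ depending on the initial state. By A2, almost everywhere,
$$\tfrac{d}{dt}|\sigma|\le-\tfrac\ell2|\sigma|+\bar M(2\bar v+1+\ell|\xi|)+|\Delta_1|.$$
For large $\ell$ these two inequalities bound $\sigma$, $x-x^\star$ and $u$. The solution is therefore complete.

Restarting the estimates at large times gives $[x-x^\star]\le C_\kappa[\sigma]$, and then $\ell[\sigma]\le c(1+\Xi)$. Also $|\ell[\sigma]-Z|\le\Xi$. The transfer function from $\ell\sigma_i$ to $(K_\eta e)_i$ is a fixed stable filter with time scaled by $\kappa$, so its $L^\infty$ gain is independent of $\kappa$. This proves (14).

*Replacing $M$ by $M_\star$.* We have $[\bar u-v^\star]\le c(1+\Xi)$ and, by A4, $[M-M_\star]\le\min\{2\bar M,C_\kappa[\sigma]\}$. Hence
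$$\dot\sigma=M_\star(\bar u-v^\star)+\Delta,\qquad[\Delta]\le C_\kappa[\sigma]+c\,\Xi. \tag{16}$$

*Proof of (15a) and (15b).* By A2 and A4, $|M_\star^{-1}|\le2$ and $M_\star^{-1}$ is $4L_\Omega$-Lipschitz. Multiply (16) by $M_\star^{-1}$ and integrate by parts over an interval $J$ of length $|J|$. This gives
$$\Big|\int_J(\bar u-v^\star)\Big|\le(4+4L_\Omega|J|)\,|\sigma|_J+2|J|\,|\Delta|_J. \tag{17}$$
Projection on the ball does not increase the distance to $m_n^\star$. Taking $J=I_n$ therefore yields
$$|m_n-m_n^\star|\le4(g+L_\Omega)|\sigma|_{I_n}+2|\Delta|_{I_n}+\delta_{\min\{n,\bar k\}}.$$
Taking $|J|\le1/\ell$ and using $p=\bar u+\ell(\sigma+\xi)$ yields
$$\|p-v^\star\|_n\le6z_n+5\ell|\xi|_{I_n}+2|\Delta|_{I_n}.$$

*Proof of (15c).* Let $f:=p-v^\star$, $\varrho:=\max\{\|f\|_{n-1},\|f\|_n\}$, $t_0:=(n-1)T$ and $J:=I_{n-1}\cup I_n$. On $J$ define $W$ by $\dot W=-\ell W+f$, $W(t_0)=0$. Then
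$$W(t)=\mathrm e^{-\ell(t-t_0)}\int_{t_0}^tf+\ell\int_{t_0}^t\mathrm e^{-\ell(t-s)}\Big(\int_s^tf\Big)ds.$$
Splitting $[s,t]$ into short intervals gives $|\int_s^tf|\le(2+\ell(t-s))\varrho/\ell$. Hence $|W|_J\le3\varrho/\ell$.

The variable $\tilde\sigma:=\sigma-M_\star W$ satisfies
$$\dot{\tilde\sigma}=-\ell M_\star\tilde\sigma+(\ell M_\star-\ell M_\star^2-\dot M_\star)W+\Delta-\ell M_\star\xi.$$
Using A2 and $t-t_0\ge T$ for $t\in I_n$, we obtain
$$z_n\le c\varrho+\mathrm e^{-\ell T/2}\ell|\sigma(t_0)|+2|\Delta|_J+c\,\ell|\xi|_J.$$

Let $r_n$ be the sum of the remainders in the three estimates. By (16),
$$[r_n]\le\big(C_\kappa g/\ell+\mathrm e^{-\ell/(2g)}\big)(Z+\Xi)+c\,\Xi.$$
The first factor is at most $\mu$ for large $\ell$. ∎

Call a table of depth $N$ *$\epsilon$-accurate* for $v^\star$ if, for all large $n$ and all values of the data, its forecast $\phi$ issued at time $nT$ satisfies
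$$|\phi-v^\star|_{I_{n+1}}\le4c_d\max_{1\le i\le N}|m_{n-i}-m^\star_{n-i}|+\epsilon.$$
Set $\Lambda:=4c_1c_d+1$ and $\mu:=1/(40c_1^2\Lambda)$. Let $\ell^\star(g,\kappa)$ be the threshold in Lemma 1 for this $\mu$.

**Lemma 2.** *Let $\ell\ge\ell^\star(g,\kappa)$ and $E\ge0$. Suppose that each level $k$ with $\delta_k>E$ has in its list a table that is $\delta_k/(4c_1)$-accurate for $v^\star$. Then $[K_\eta e]\le c(E+\Xi)$, where $c$ depends only on $c_1$ and $c_d$.*

*Proof.* Say that a level *settles* if its counter advances finitely often. Such a level passes all but finitely many tests.

*Step 1: if levels $0,\dots,k$ settle, then $Z\le5c_1^2\delta_k$.*

Let $j:=\liminf j_n$, and suppose that $j<k$. There are arbitrarily large $n$ with $j_n=j$ and $j_{n-1},j_{n+1}\ge j$. For these, $k_{n-1}=k_n=j$, so $p=\phi^j$ on both $I_{n-1}$ and $I_n$. Test (6a) at level $j$ gives $z_n\le\delta_j$. Test (6b) at level $j+1$ then gives
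$$\|\phi^j-\phi^{j+1}\|_n\le c_1\delta_j+\delta_{j+1}\le2c_1\delta_j.$$
This contradicts (7), because $j_n=j<\min\{n,\bar k\}$.

Thus $k\le k_n\le j_n$ for all large $n$. By (7),
$$\|p-\phi^k\|_n\le\sum_{i=k}^{k_n-1}2c_1\delta_i\le4c_1\delta_k.$$
Test (6a) at level $k$ now gives $Z\le(4c_1^2+1)\delta_k$.

*Step 2: every level with $\delta_k>\rho:=E+2\Lambda(\mu Z+c_1\Xi)$ settles.*

Otherwise its counter reaches a fixed accurate table at arbitrarily late times. Consider a late test $n$ in which both forecasts come from that table. By accuracy and (15a),
$$c_1|\phi^k-v^\star|_{I_{n-1}\cup I_n}+r_n\le\tfrac14\delta_k+\Lambda(\mu Z+c_1\Xi)+o(1)<\delta_k.$$
By the triangle inequality, (15c) then implies (6a), and (15b) implies (6b). The table is discarded only on the basis of its own forecasts, so the counter never advances again. This is a contradiction.

*Step 3: closing the loop.*

Note that $\delta_{\bar k}\le\Xi\le\rho$. We claim that $Z\le10c_1^2\rho$.

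- If $\rho\ge1$, this follows from (14).
- If $0<\rho<1$, apply Step 1 to the last level with $\delta_k>\rho$, for which $\delta_k\le2\rho$.
- If $\rho=0$, then $\bar k=\infty$, all levels settle, and Step 1 gives $Z=0$.

Since $20c_1^2\Lambda\mu=1/2$ and $Z$ is finite, we obtain $Z\le20c_1^2(E+2\Lambda c_1\Xi)$. The second inequality in (14) concludes the proof. ∎

It remains to find accurate tables. For $f$ on $[-NT,2T]$, let $\mathbf m(f)$ be the vector of its averages over $[-iT,(1-i)T]$, $i=1,\dots,N$.

**Lemma 3.** *Let $\mathcal S$ be a set of continuous functions on $[-NT,2T]$, bounded by $\bar v$, such that*
$$|f_1-f_2|_{[T,2T]}\le2c_d|\mathbf m(f_1)-\mathbf m(f_2)|+E'\qquad\text{for all }f_1,f_2\in\mathcal S. \tag{18}$$
*For each $\epsilon>E'$ there is a table of depth $N$ that is $\epsilon$-accurate for every friend whose shifts $v^\star(nT+\cdot)$ eventually belong to $\mathcal S$.*

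*Proof.* We may assume $\mathcal S\ne\emptyset$. Let $h\in(0,1)$. Choose finitely many members of $\mathcal S$ whose vectors of averages form an $h$-net of the bounded set $\mathbf m(\mathcal S)$. Approximate within $h$ these vectors by rational keys, and the time-rescaled restrictions to $[T,2T]$ by rational polynomials.

Let $f\in\mathcal S$, and let the data be at distance $D$ from $\mathbf m(f)$. The selected key is within $D+2h$ of the data. It therefore comes from some $f_1$ with $|\mathbf m(f_1)-\mathbf m(f)|\le2D+3h$. By (18), the forecast error is at most $4c_dD+E'+(6c_d+1)h$. Take $h$ small. ∎

To verify (18), consider a $C^d$ function $f$ satisfying
$$|f^{(d)}(s)|\le L\,|(f,\dots,f^{(d-1)})|_{[s-\tau,s]}+E,\qquad s\in[-NT,2T]. \tag{19}$$
Put $D:=|\mathbf m(f)|$, $n_\tau:=\lceil\tau/T\rceil$ and
$$Y_i:=\max_{r<d}T^r|f^{(r)}|_{[-(i+d)T,\,(2-i)T]}.$$
Since $g\ge g^\star(L)$, we have $T\le1$ and $c_d\sqrt d\,LT\le1/2$. Rescaling (8) and inserting (19) gives
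$$Y_i\le c_d(D+T^dE)+\tfrac12\max_{i\le i'\le i+n_\tau}Y_{i'},\qquad 0\le i\le N-d. \tag{20}$$

We can now prove Theorem 1. Completeness and boundedness follow from Lemma 1. For (9), assume $\mathcal E_L<\infty$ and take $E>\mathcal E_L$, with $\tau$ as in (5). Fix an integer $\nu\ge1$, and set
$$N:=\nu n_\tau+d,\qquad \mathcal S:=\{v^\star(nT+\cdot):n\ge N+n_\tau\}.$$
By (5), the difference of two such shifts satisfies (19). By A3 it has $Y_i\le2\bar v$. Iterating (20) $\nu$ times gives (18) with
$$E'=2c_dT^dE+2^{1-\nu}\bar v.$$
As $E$ and $\nu$ are arbitrary, Lemma 3 provides an $\epsilon$-accurate table for every $\epsilon>2c_dT^d\mathcal E_L$. Universal lists contain all these tables. Lemma 2 therefore applies with $8c_1c_dT^d\mathcal E_L$ in place of $E$ and with $\Xi=\ell[\xi]$. This is (9). ∎

## Appendix B. Proof of Theorem 3

We build a model set in which independent bit strings can be encoded at many different amplitudes. We then force the regulator to remember all of them at once.

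*The model set.* For integers $m\ge m_0$, $1\le j\le m$ and $1\le i\le n_\theta m$, choose pairwise disjoint arcs of the unit circle, of length $1/(n_\theta m^4)$ and with centres $\omega_{mji}$. Their total length is at most $\sum m^{-2}<2\pi$. Let $h_{mji}$ be a smooth bump supported on the corresponding arc, equal to $1$ at its centre, with $C^2$ norm $O(n_\theta^2m^8)$.

There is a smooth curve $[0,1]\to[0,1]^m$ through all vertices whose components have $C^2$ norm $O(4^m)$: allot an interval of length $2^{-m}$ to each vertex. Applying this curve to each coordinate of $\theta$ gives a map $\beta_m:[0,1]^{n_\theta}\to[0,1]^{n_\theta m}$ whose image contains all vertices. Define
$$A(\omega,\theta):=\sum_{m,j,i}2^{-3m-j}h_{mji}(\omega)\beta_{mi}(\theta).$$
The sum of the $C^2$ norms of the terms is $O(\sum_{m\ge m_0}n_\theta^3m^{10}2^{-m})$. Choose $m_0$ so that it is at most $1$.

Let $\rho:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ near $0$, and positive exactly on $(-1,1)$. The relation $\vartheta(\operatorname{sech}t)=\ddot\rho(t)$ defines a smooth function $\vartheta$ with compact support in $(0,1)$, which we extend by zero. Let $G:\mathbb R^2\to\mathbb R^2$ be smooth and compactly supported, with $G(a)=(1-2|a|^2)a$ for $|a|\le1$. With $a$ the first two components of $\eta_1\in\mathbb R^3$, set
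$$\psi(\eta,\theta):=\operatorname{col}\big(G(a),\ \vartheta(|a|)A(a/|a|,\theta)\big).$$
This map is $C^2$, vanishes at $\eta=0$, and satisfies (11) with absolute constants.

*Blocks.* A *block* is a smooth signal on an interval of positive integer length that vanishes near the endpoints and obeys the bound $\bar v$ in (13). A *word* is a concatenation of blocks. Every infinite word is the friend of a plant (13).

Fix $m\ge m_0$, and a smooth function $\iota:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $|\omega|=1$ and $\lambda\in[0,1]$, the *query* $Q(\omega,\lambda)$ is
$$t\mapsto\operatorname{col}\big(\iota(4m-|t|)\operatorname{sech}(t)\,\omega,\ \lambda\rho(t)\big),\qquad|t|\le4m.$$
A *small block* has length $1$ and $C^2$ norm at most $2^{-5m}$. Fix an absolute constant $\bar v$ for which all these signals are blocks.

We have $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$. Hence, for $|t|\le4m-1$, the prediction error of the model $\theta$ on a query is $\operatorname{col}(0,(\lambda-A(\omega,\theta))\ddot\rho)$. On the rest of the query it is $O(\mathrm e^{-4m})$. It is therefore at most
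$$c_0\big(|\lambda-A(\omega,\theta)|+2^{-5m}\big) \tag{21}$$
for an absolute constant $c_0$. Enlarging $c_0$, it is at most $c_02^{-5m}$ on a small block.

*Locking.* Suppose that a regulator achieves $[e]\le\bar c(\varepsilon^\circ+2^{-5m})$ for each plant (13). Let $c_2>0$ and a finite word $W_0$ be given; both are chosen below, independently of $m$. Take an integer $r\ge1$ with $\bar c(2c_0+1)2^{-r}<c_2/3$. For $m\ge r$, set
$$\bar q:=\lfloor m/r\rfloor,\qquad\lambda_k:=2^{-3m-kr}.$$
Then $\lambda_{\bar q}\ge2^{-4m}$ and $\lambda_{\bar q+1}\ge2^{-5m}$.

Fix an array $X\in\{0,1\}^{\bar q\times n_\theta m}$. Its *queries of rank $k$* are $Q(\omega_{m,kr,i},\lambda_kX_{ki})$, for $i\le n_\theta m$. Let $\mathcal A_k$ consist of the small blocks and of its queries of rank at least $k$.

Choose $\theta_k$ such that $\beta_m(\theta_k)$ is row $k$ of $X$. The difference $|\lambda-A(\omega,\theta_k)|$ is zero on queries of rank $k$, and at most $\lambda_{k+1}$ on those of higher rank. By (21), any infinite word whose blocks eventually lie in $\mathcal A_k$ has $\varepsilon^\circ\le2c_0\lambda_{k+1}$. For such a word,
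$$[e]<c_2\lambda_k/3. \tag{22}$$

It follows that every finite word has a finite extension by blocks of $\mathcal A_k$ after which *all* continuations in $\mathcal A_k$ keep $|e|\le c_2\lambda_k/3$. Otherwise we could append violating continuations indefinitely and contradict (22).

Starting from $W_0$, make such an extension successively for $k=1,\dots,\bar q$, and call the result $W_X$. Since $\mathcal A_1\supset\dots\supset\mathcal A_{\bar q}$, each step preserves the earlier guarantees. We have proved:

**(L)** After $W_X$, possibly followed by a small block, every query of $X$ of rank $k$ produces $|e|\le c_2\lambda_k/3$ throughout its duration.

There are $2^{\bar qn_\theta m}$ arrays. If two of them differ in entry $(k,i)$, one has the query $Q(\omega,0)$ and the other has $Q(\omega,\lambda_k)$, with the same $\omega$.

*Proof of (a).* Suppose that such a regulator exists, and let $\mathsf x:=(y,x_c)$. There are a finite word $W_0$ and $R>0$ such that $|\mathsf x|\le R$ along every continuation of $W_0$ by arbitrary blocks. Otherwise successive extensions would produce an unbounded solution.

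Let $\Gamma\ge1$ be a Lipschitz constant of the unforced closed-loop vector field on this ball. Set
$$t_1:=\frac1{2\Gamma\mathrm e^\Gamma},\qquad P(t):=\int_{-1}^t\rho,\qquad c_2:=\frac18\int_{-1}^{-1+t_1}P>0.$$
Consider two solutions that stay in the ball during $Q(\omega,\lambda)$ and $Q(\omega,0)$, and denote their difference by $\tilde{\mathsf x}$. Suppose that $|\tilde{\mathsf x}(-4m)|\le c_2\lambda\mathrm e^{-4\Gamma m}$. For $t\in[-1,-1+t_1]$, Gronwall's inequality gives
$$|\tilde{\mathsf x}(t)|\le\lambda(c_2+\mathrm e^\Gamma P(t)).$$
The equation for the third component of $\zeta$ then yields
$$\tilde\zeta_3(t)\le c_2\lambda-\lambda P(t)+\Gamma t_1\lambda(c_2+\mathrm e^\Gamma P(t))\le2c_2\lambda-\tfrac12\lambda P(t).$$
Integrating gives $\tilde e_3(-1+t_1)\le3c_2\lambda-4c_2\lambda=-c_2\lambda$.

For $\lambda=\lambda_k$ this is incompatible with (L) holding for both solutions. The states reached after the words $W_X$ are therefore pairwise at distance at least $c_22^{-4m}\mathrm e^{-4\Gamma m}$. A fixed finite-dimensional ball contains at most $2^{O(m)}$ such points. This is fewer than $2^{\bar qn_\theta m}$ for large $m$, a contradiction.

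*Proof of (b).* Take $m=\lfloor\bar k/5\rfloor$ and let $W_0$ be empty. Under (4), the plant (13) is a stable, controllable linear system with state $y\in\mathbb R^6$ and bounded input $p-v$. Hence $y$ stays in a ball independent of the identifier. Let $c_2>0$ be the peak of $|e|$ on $[-1,-1+T]$ when this system starts from rest at time $-1$ with input $\operatorname{col}(0,0,\rho)$.

Append to $W_X$ a small block supported in its last sampling interval. The signal $p$ during this block does not depend on which such block is chosen. By controllability, the attainable final values of $y$ contain a ball of radius $c_32^{-5m}$, with $c_3>0$ independent of $m$ and $X$. We can therefore place the final value of $y$ on a fixed lattice of mesh proportional to $2^{-5m}$. Only $2^{O(m)}$ lattice points can occur.

Suppose that two different arrays lead to the same lattice point and the same identifier state. Apply their queries $Q(\omega,0)$ and $Q(\omega,\lambda_k)$. The two runs coincide up to time $-1$ of the query, which is a sampling instant because $g$ is an integer. They also have the same $p$ on the following interval. Their errors thus differ by $c_2\lambda_k$ at some time, contradicting (L).

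Consequently $B\ge\bar qn_\theta m-O(m)$, which exceeds $n_\theta\bar k^2/(26r)$ for large $\bar k$. The integer $r$ does not depend on $n_\theta$. ∎
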